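# Target-Independent Behavior Policies in Distributed Gradient-Based Temporal Difference Algorithms: Number of Agents and Achievable Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we ask how many behavior policies a network of GTD2(λ) agents needs in order to evaluate every target policy, and how accurate its limit points can be. The state space is finite, there are p linear features, and the agents use a common λ. Their state distributions may be chosen freely, but before the target is known. With consensus on the auxiliary variables, any network has the limit points of a single agent. Without it, both questions are governed by a geometric constant σ of the features, which depends on the effective discount β = γ(1−λ)/(1−γλ). For arbitrary features, O(pσ⁻² log(2/σ)) agents give a unique limit with a sup-norm approximation factor of at most 1 + 5/σ. For centrally symmetric feature sets, the number of agents is optimal up to polynomial factors and a small shift of β. For such sets with small σ, the approximation factor is optimal up to O(√p) among all quadratic Bellman losses chosen independently of the target. In the worst case over the features, polynomially many agents suffice if and only if β = O(1/√p). For odd-frequency Fourier features on a fine grid, O((1−β)^(−1/2)) agents suffice for every p, whereas with consensus on the auxiliary variables no number of agents suffices once p is large.**

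## I. Introduction

Distributed reinforcement learning allows several agents to explore a Markov Decision Process (MDP) in different ways while evaluating one target policy. Consensus-based versions of the gradient temporal difference algorithm GTD2 [4], [5] have been developed for this purpose in [1]–[3]. Two of them are compared in [1]. AlgA applies consensus only to the value parameters, and AlgB applies it also to the *auxiliary variables*. It is shown there that their limit points differ in general, and it is suggested that AlgA should approximate better.

The off-policy limit of one agent can be non-unique or arbitrarily inaccurate [6], [7]. For a given sampling distribution and a given target, the attainable accuracy is characterized in [8], [9]. Known remedies include adapting the distribution to the target [6], lengthening the multi-step return until the projected operator is a contraction [10], and regularization [11]. The architecture of [1] suggests another one: add agents that behave differently. We ask whether one team of behavior policies, chosen from the features alone, can serve *all* targets, how large it must be, and what accuracy it can guarantee.

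We answer these questions for a common λ-parameter in terms of one constant $\sigma$, defined in (5). The required number of agents is roughly $\sigma^{-2}$, and the best approximation factor is roughly $\sigma^{-1}$. The upper bounds hold for all features. The lower bounds hold for every centrally symmetric feature set, with the qualifications stated in Theorems 3 and 4. For features filling the unit sphere and a fixed effective discount $\beta$, the two quantities are
$$(1-\beta^2)^{-p/2+o(p)}\qquad\text{and}\qquad(1-\beta^2)^{-p/4+o(p)}.$$

The closest earlier result is due to Zanette [12]. By hiding a spherical cap from the learner, he proved that exponentially many queries fixed in advance can be necessary when the discount is close to one. The idea of a poorly covered cap is taken from there. That argument does not apply directly to our agents, since each of them visits every state infinitely often. Our lower bound on their number holds nevertheless, for every discount, and it is matched feature set by feature set. Our lower bound on accuracy holds with any number of agents and with exact expectations. It also covers weighted Bellman residual minimization [15], kernel losses [16], and generalized projected Bellman errors with a fixed linear auxiliary class [17].

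Several tools come from other areas. Optimal designs and nearly orthogonal features were used in reinforcement learning in [13], [14]. Exponential rank bounds for operators on $L_1$, similar in spirit to Theorem 3, appear in [18]. We use the change of density of Lewis [19], Grothendieck's factorization [20], Alon's rank bound [21], and the approximation of convex bodies by polytopes [22], [23].

The paper is organized as follows. Section II defines the algorithms and the design problem. Section III contains the bounds and their evaluation for characteristic feature sets. Section IV discusses the role of the auxiliary variables and the scope of the results.

## II. Distributed Gradient Temporal Difference Algorithms

### A. The Algorithms and Their Limit Points

Let $\mathcal S$ be a set of $M$ states, $P$ the transition matrix of the target policy, and $\gamma\in(0,1)$ the discount factor. The value function is $v_\pi=(I-\gamma P)^{-1}r_\pi$. The feature vectors $\phi(s)\in\mathbb R^p$ are the rows of $\Phi$, whose column space is denoted by $\mathcal L$. For a probability vector $\mu$ we write $\|x\|_\mu^2=\sum_s\mu(s)x(s)^2$.

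Agent $i$ follows a behavior chain with invariant distribution $\xi_i$ and performs the updates
$$\theta_i'=\theta_i+\alpha\rho_i\,(\phi(S_n)-\gamma\phi(S_{n+1}))\,e_i^Tw_i,\qquad w_i'=w_i+\alpha\,(e_i\delta_i-\phi(S_n)\phi(S_n)^Tw_i).$$
Here $\rho_i$, $e_i$ and $\delta_i$ are its importance ratio, eligibility trace and importance-weighted temporal difference [1]. AlgA then averages $\theta_i'$ over the neighbors, while AlgB averages both $\theta_i'$ and $w_i'$. We assume the following.

(A1) $\Phi$ has rank $p$, and all the agents use the same constant $\lambda\in[0,1)$.

(A2) The behavior chains have positive transition matrices. They may depend on $\Phi$, $\gamma$ and $\lambda$, but not on $P$ or $r_\pi$.

Under (A2) every stochastic matrix $P$ is an admissible target. Every positive probability vector $\xi_i$ is attainable, for example by the chain $\mathbf 1\xi_i^T$. Put
$$P^{(\lambda)}=\gamma(1-\lambda)(I-\gamma\lambda P)^{-1}P,\qquad U=I-P^{(\lambda)},\qquad \beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$
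The matrix $P^{(\lambda)}$ is nonnegative, with all row sums equal to the *effective discount* $\beta$. The generalized Bellman operator satisfies $T^{(\lambda)}v-v=U(v_\pi-v)$.

Let $\Xi_i=\operatorname{diag}\xi_i$, $H_i=\Phi^T\Xi_i\Phi$, $G_i=-\Phi^T\Xi_iU\Phi$ and $b_i=\Phi^T\Xi_iUv_\pi$. Under the network and tightness assumptions of [1, Theorems 1 and 2], the limit points of AlgA and AlgB are, respectively, the solutions of
$$\sum_{i=1}^Nc_iG_i^TH_i^{-1}(G_i\theta+b_i)=0,\qquad \bar G^T\bar H^{-1}(\bar G\theta+\bar b)=0. \tag{1}$$
The weights $c_i>0$ are determined by the network and sum to one, and a bar denotes the $c$-weighted average. Our results are statements about (1).

Let $\Pi_i$ and $\bar\Pi$ be the projections onto $\mathcal L$ that are orthogonal for $\xi_i$ and $\bar\xi$. The equations (1) say that $\hat v=\Phi\theta$ solves
$$\min_{v\in\mathcal L}\ \|U(v-v_\pi)\|_Q^2,\qquad \|x\|_Q^2=x^TQx, \tag{2}$$
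with
$$Q_A=\sum_ic_i\Xi_i\Pi_i,\qquad Q_B=\bar\Xi\,\bar\Pi. \tag{3}$$
Both matrices are symmetric and positive semidefinite. Moreover, $\operatorname{rank}Q_A\le Np$ and $\operatorname{rank}Q_B=p$.

### B. The Design Problem

A *design* is a choice of $N$, $\{\xi_i\}$ and $\{c_i\}$. A positive semidefinite matrix $Q$ is called *universal* if (2) has a unique solution for every $P$. Equivalently, $QUf\ne0$ for every $P$ and every nonzero $f\in\mathcal L$. If this fails, there is a target for which (2) has a whole line of solutions, even when $v_\pi\in\mathcal L$.

The *approximation factor* $\mathcal A(Q)$ is the least constant such that
$$\|\hat v-v_\pi\|_\infty\le\mathcal A(Q)\min_{f\in\mathcal L}\|f-v_\pi\|_\infty \tag{4}$$
for all $P$ and $r_\pi$. It is infinite if $Q$ is not universal. Notice that every vector is the value function of a suitable reward.

Let $N^*$ be the least number of agents for which some design makes $Q_A$ universal. Let $\mathcal A^*$ be the infimum of $\mathcal A(Q_A)$ over all designs, with any number of agents.

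For $b\in[0,1)$ define
$$\sigma(b)=\max_\mu\ \min_{f\in\mathcal L,\ \|f\|_\infty=1}\ \big\|(|f|-b)_+\big\|_\mu,\qquad \sigma=\sigma(\beta), \tag{5}$$
where $\mu$ ranges over the probability vectors on $\mathcal S$. Thus $\sigma$ measures how well one distribution can detect the near-peak values of all functions in $\mathcal L$. We have $0<\sigma\le1-\beta$.

The lower bounds use one more assumption.

(A3) For every state $s$ there is a state $\bar s$ with $\phi(\bar s)=-\phi(s)$.

Adding such states to an arbitrary feature set does not change $\sigma(b)$.

## III. Analysis of the Limit Points

### A. Prerequisites

*Lemma 1 ([19]):* For every $d$-dimensional subspace $W\subset\mathbb R^M$, $d\ge1$, there is a probability vector $\mu$ such that
$$\sum_t|w(t)x(t)|\le\sqrt d\,\|w\|_1\|x\|_\mu\qquad(w\in W,\ x\in\mathbb R^M).$$

*Proof:* By Lewis' theorem, $W$ has a basis $w_1,\dots,w_d$ with $\sum_tw_j(t)w_k(t)/F(t)=\delta_{jk}$. Here $F=(\sum_jw_j^2)^{1/2}$, and the sum is over the support of $F$. It follows that $\mu=F/d$ is a probability vector.

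For $w=\sum_ja_jw_j$ we have $|w|\le\|a\|_2F$, so $\|a\|_2^2=\sum_tw^2/F\le\|a\|_2\|w\|_1$. Hence $\sum_tw^2/\mu\le d\|w\|_1^2$, and the Cauchy–Schwarz inequality completes the proof. ■

*Lemma 2 (little Grothendieck theorem, [20]):* For every positive semidefinite $R$ there is a probability vector $\mu$ such that, for all $x$,
$$x^TRx\le\frac\pi2\Big(\max_{\|u\|_\infty\le1}u^TRu\Big)\|x\|_\mu^2 .$$

All our lower bounds use the following targets. Under (A3), fix a state $s$ with $\phi(s)\neq0$, and let
$$\mathcal B_s=\{g:\ \|g\|_\infty\le1,\ g(s)=1,\ g(\bar s)=-1\}.$$

*Lemma 3:* For every $g\in\mathcal B_s$ there is a target for which $Ux=x-\beta x(s)g$ whenever $x(\bar s)=-x(s)$. In particular, this holds for all $x\in\mathcal L$.

*Proof:* Let $P$ move from each state $t$ to $s$ with probability $(1+g(t))/2$, and otherwise to $\bar s$. The states $s$ and $\bar s$ are absorbing, so $P^2=P$ and $P^{(\lambda)}=\beta P$. Finally, $Px=x(s)g$ for the vectors in question. ■

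### B. AlgB

By (3), AlgB has the limit points of one agent with distribution $\bar\xi$, as is known from [3]. Under (A3), the usual contraction condition for this agent turns out to be necessary.

*Theorem 1:* Let (A1) and (A2) hold. If $\beta\|\bar\Pi\|_\infty<1$, then $Q_B$ is universal. Under (A3) the converse holds.

*Proof:* For $f\in\mathcal L$, the equation $Q_BUf=0$ is equivalent to $f=\bar\Pi P^{(\lambda)}f$. This gives the first claim.

Suppose that $\beta\|\bar\Pi\|_\infty\ge1$, and let $s$ index a row of $\bar\Pi$ with the largest $\ell_1$-norm. Its entries $\phi(s)^T\bar H^{-1}\phi(t)\bar\xi(t)$ are positive at $t=s$ and negative at $t=\bar s$. Its sign vector $g_1$ therefore lies in $\mathcal B_s$, and $(\bar\Pi g_1)(s)\ge1/\beta$.

On the other hand, $g_0=\mathbf 1_s-\mathbf 1_{\bar s}\in\mathcal B_s$ satisfies $(\bar\Pi g_0)(s)\le1$, because $\bar H\succeq(\bar\xi(s)+\bar\xi(\bar s))\phi(s)\phi(s)^T$. Some convex combination $g$ of $g_0$ and $g_1$ thus has $\beta(\bar\Pi g)(s)=1$. For $f=\bar\Pi g\ne0$, Lemma 3 gives $Uf=f-g$, so that $\bar\Pi Uf=0$. ■

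By the Kiefer–Wolfowitz theorem [24], some distribution satisfies $\phi(s)^TH^{-1}\phi(s)\le p$ for all $s$, and its projection has norm at most $\sqrt p$. After a small perturbation making this distribution positive, one agent is universal whenever $\beta<1/\sqrt p$.

### C. AlgA: Construction of the Behavior Policies

An agent concentrated on states with independent feature vectors loses almost nothing in its projection. A team of such agents therefore approximately minimizes a weighted Bellman residual.

*Lemma 4:* Let (A1) hold. Let $\mathcal S_1,\dots,\mathcal S_N$ be nonempty sets of states, each with linearly independent feature vectors. Let $\mu_i$ be uniform on $\mathcal S_i$, and put $\mu=\frac1N\sum_i\mu_i$. Suppose that
$$\|(|f|-\beta)_+\|_\mu\ge\eta>0\qquad\text{for all }f\in\mathcal L\text{ with }\|f\|_\infty=1.$$
Then, for small $\epsilon>0$, the design $c_i=1/N$, $\xi_i=(1-\epsilon)\mu_i+\epsilon\mathbf 1/M$ is universal for AlgA, and $\mathcal A(Q_A)\le1+2/\eta$.

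*Proof:* Any $x$ can be interpolated on $\mathcal S_i$ by some $h\in\mathcal L$ with $\|h\|_\infty\le C\|x\|_\infty$, where $C$ depends only on $\Phi$. Hence
$$\|\Pi_ix\|_{\xi_i}^2\ge\|x\|_{\xi_i}^2-\|x-h\|_{\xi_i}^2\ge\|x\|_{\mu_i}^2-\epsilon\,[1+(1+C)^2]\,\|x\|_\infty^2 .$$
If $f\in\mathcal L$ and $\|f\|_\infty=1$, then $(|f|-\beta)_+\le|Uf|\le2$ componentwise, for every $P$. Averaging over $i$ and taking $\epsilon$ small, we obtain for all $P$
$$\|Uf\|_{Q_A}\ge\tfrac12(1+\beta)\,\eta\,\|f\|_\infty\qquad(f\in\mathcal L). \tag{6}$$
This proves universality.

Let $f^*$ be a best uniform approximation of $v_\pi$. By (2), $U(\hat v-f^*)$ is the $Q_A$-orthogonal projection of $U(v_\pi-f^*)$ onto $U\mathcal L$. Since $\|x\|_{Q_A}\le\|x\|_\infty$, its $Q_A$-norm is at most $(1+\beta)\|v_\pi-f^*\|_\infty$. Now (6) gives $\|\hat v-f^*\|_\infty\le(2/\eta)\|v_\pi-f^*\|_\infty$. ■

*Theorem 2:* Let (A1) and (A2) hold. For every $\Phi$ there is a design with equal weights and
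$$N=\big\lceil8p\,\sigma^{-2}\log(9/\sigma)\big\rceil$$
agents, for which $Q_A$ is universal and $\mathcal A(Q_A)\le1+5/\sigma$.

*Proof:* Let $\mu^*$ attain (5) for $b=\beta$. We may assume that it gives no mass to states with zero features. Draw $N$ independent states from $\mu^*$, and let $\mu$ be their empirical distribution.

For a fixed unit vector $f\in\mathcal L$, the variables $(|f|-\beta)_+^2$ lie in $[0,1]$ and have mean at least $\sigma^2$. By the Chernoff bound, their average is below $\sigma^2/2$ with probability at most $e^{-N\sigma^2/8}$.

The unit sphere of $(\mathcal L,\|\cdot\|_\infty)$ has a $\sigma/4$-net with at most $(1+8/\sigma)^p<(9/\sigma)^p$ points. Some sample is therefore good for the whole net. The map $f\mapsto(|f|-\beta)_+$ is 1-Lipschitz, so Lemma 4 applies to the sampled singletons with $\eta=(2^{-1/2}-\frac14)\sigma>\frac25\sigma$. ■

### D. AlgA: Lower Bounds

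The next two theorems hold for every positive semidefinite $Q$ that does not depend on the target.

*Theorem 3:* Let (A1) and (A3) hold, and let $0\le b<\beta$. Every universal $Q$ satisfies $\operatorname{rank}Q>(\beta-b)^2/\sigma(b)^2$. In particular, under (A2),
$$N^*>\frac{(\beta-b)^2}{p\,\sigma(b)^2}. \tag{7}$$

*Proof:* Put $\delta=\beta-b$. Let $W$ be the range of $Q\neq0$ and $d$ its dimension, and suppose that $\sqrt d\,\sigma(b)\le\delta$. Take $\mu$ from Lemma 1. By (5), there are $f\in\mathcal L$ and a state $s$ with
$$f(s)=\|f\|_\infty=1,\qquad\|(|f|-b)_+\|_\mu\le\sigma(b).$$

Given $w\in W$, define $g\in\mathcal B_s$ at the states $t\ne s,\bar s$ by
$$\beta g(t)=\max\{-b,\min\{b,f(t)\}\}+\delta\operatorname{sgn}w(t).$$
For every state $t$,
$$w(t)\,(f(t)-\beta g(t))\le|w(t)|\,\big[(|f(t)|-b)_+-\delta\big].$$
At $s$ and $\bar s$ this holds because $|f-\beta g|=1-\beta=(1-b)-\delta$. Summing over $t$ and using Lemma 1, we get
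$$w^T(f-\beta g)\le(\sqrt d\,\sigma(b)-\delta)\|w\|_1\le0 .$$

Thus no $w\in W$ is strictly positive on the compact convex set $f-\beta\mathcal B_s$. By the separation theorem, this set meets $W^\perp=\ker Q$. Lemma 3 then supplies a target with $QUf=0$, so $Q$ is not universal. The bound (7) follows from $\operatorname{rank}Q_A\le Np$. ■

A lower bound on accuracy cannot be based on the rank. The average distribution $\bar\xi$ is not a suitable reference measure either, because the design may weight the states on very different scales. We extract a reference measure from $Q$ instead.

*Theorem 4:* Let (A1) and (A3) hold, and suppose that $4\sqrt{p+2}\,\sigma\le\min\{\beta,1-\beta\}$. Then every positive semidefinite $Q$ satisfies
$$\mathcal A(Q)\ge\frac1{12\sqrt{p+2}\,\sigma}. \tag{8}$$
In particular, under (A2), $\mathcal A^*$ lies between this number and $1+5/\sigma$.

*Proof:* We may assume that $Q$ is universal. The target $P=I$ then shows that $Q$ is positive definite on $\mathcal L$. Put $q=\sqrt{p+2}$.

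*1) The reference measure.* For each $s$ with $\phi(s)\ne0$, let $V_s=\{h\in\mathcal L:h(s)=0\}$, and define
$$|x|_s=\min_{h\in V_s}\|x-h\|_Q,\qquad\kappa_s=\max_{\|x\|_\infty\le1}|x|_s .$$
Let $k_s\in\mathcal L$ be a $Q$-unit vector that is $Q$-orthogonal to $V_s$. Let $x^TRx$ be the squared $Q$-distance from $x$ to $\mathcal L$. Then
$$|x|_s^2=x^TRx+(k_s^TQx)^2 .$$
Consequently, $\max_{\|u\|_\infty\le1}u^TRu\le\kappa_s^2$ and $0<\|Qk_s\|_1\le\kappa_s$.

Apply Lemma 2 to $R$ and Lemma 1 to the $p$-dimensional space $Q\mathcal L$. The resulting measures $\mu_1$ and $\mu_2$ do not depend on $s$, and
$$|x|_s^2\le\kappa_s^2\big(\tfrac\pi2\|x\|_{\mu_1}^2+p\|x\|_{\mu_2}^2\big).$$
The probability vector $\mu$ proportional to $\frac\pi2\mu_1+p\mu_2$ therefore satisfies
$$|x|_s\le q\,\kappa_s\|x\|_\mu\qquad\text{for all }x\text{ and }s. \tag{9}$$

*2) A function with a small residual.* By (5), choose $f\in\mathcal L$ and $s$ with $f(s)=\|f\|_\infty=1$ and $\|(|f|-\beta)_+\|_\mu\le\sigma$. Write $\kappa=\kappa_s$, and denote by $(\cdot,\cdot)_s$ the bilinear form of $|\cdot|_s$.

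Let $g_0\in\mathcal B_s$ be $f/\beta$ truncated to $[-1,1]$, and put $y_0=f-\beta g_0$. Since $|y_0|=(|f|-\beta)_+$ componentwise, (9) and the choice of $f$ give
$$|y_0|_s\le q\kappa\sigma,\qquad\mu(s)+\mu(\bar s)\le\frac{\sigma^2}{(1-\beta)^2}. \tag{10}$$

*3) A direction that the loss can see.* Take $u$ with $\|u\|_\infty\le1$ and $|u|_s=\kappa$. Let $u'$ be $u$ with the entries at $s$ and $\bar s$ replaced by zeros. By (9) and (10),
$$|u-u'|_s\le\frac{q\kappa\sigma}{1-\beta}\le\frac\kappa2,$$
so $|u'|_s\ge\kappa/2$.

The vectors $g_\pm=\mathbf 1_s-\mathbf 1_{\bar s}\pm u'$ belong to $\mathcal B_s$ and differ by $2u'$. For one of the two signs, $z=g_0-g_\pm$ therefore satisfies
$$|z|_s\ge\kappa/2,\qquad\|z\|_\infty\le2,\qquad z(s)=z(\bar s)=0 .$$

*4) The target and the reward.* Put $a=4q\sigma\le\beta$. The vector $g=g_0-(a/\beta)z$ is a convex combination of $g_0$ and $g_\pm$, so it lies in $\mathcal B_s$. Take the target of Lemma 3 for this $g$, and the reward for which $v_\pi=z$. Then $Uz=z$, $Uh=h$ for $h\in V_s$, and
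$$y:=Uf=y_0+az .$$
Write $v=\tau f+h$ with $h\in V_s$. Minimizing (2) over $h$ leaves $|\tau y-z|_s^2$, so that
$$\hat v(s)=\frac{(z,y)_s}{|y|_s^2}.$$

Let $D=a|z|_s$. By (10), $|y-az|_s\le a\kappa/4\le D/2$, and hence $D/2\le|y|_s\le3D/2$. Expanding the square, we obtain
$$2a\,(z,y)_s\ge|y|_s^2+\tfrac34D^2\ge\tfrac43|y|_s^2 .$$
Thus $\hat v(s)\ge2/(3a)=1/(6q\sigma)$, while $v_\pi(s)=0$. The best approximation error is at most $\|z\|_\infty\le2$, which proves (8). ■

When the hypothesis of Theorem 4 fails, Theorem 2 already gives a factor of order at most $\sqrt p/\min\{\beta,1-\beta\}$.

### E. Characteristic Feature Sets

Assumptions (A1) and (A2) are in force throughout this subsection.

*1) Spherical features.*

*Corollary 1:* Fix $\gamma$ and $\lambda$. For each $p$, let the feature vectors form a sufficiently fine symmetric net of the unit sphere in $\mathbb R^p$. Then, as $p\to\infty$,
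$$N^*=(1-\beta^2)^{-p/2+o(p)},\qquad\mathcal A^*=(1-\beta^2)^{-p/4+o(p)} .$$

*Proof:* Let $X$ be uniform on the sphere, and put
$$\sigma_0(b)^2=E(|X_1|-b)_+^2=C_p\int_b^1(t-b)^2(1-t^2)^{(p-3)/2}\,dt, \tag{11}$$
where $C_p$ is of order $\sqrt p$.

For an $\epsilon$-net and a unit vector $\theta$, normalizing $\Phi\theta$ in the sup norm changes it by at most $\epsilon$. Averaging over uniform $\theta$ gives $\sigma(b)\le\sigma_0(b)+\epsilon$. Taking $\mu$ to be the law of the net point nearest to $X$ gives $\sigma(b)\ge\sigma_0(b)-2\epsilon$.

For fixed $b$, (11) equals $(1-b^2)^{p/2+o(p)}$. It remains to apply Theorems 2–4, letting $b\uparrow\beta$ in (7) after $p\to\infty$. ■

*2) The worst case.* Let $N_p$ and $\mathcal A_p$ be the suprema of $N^*$ and $\mathcal A^*$ over all feature matrices with at most $p$ columns and any number of states. Let $n(p,b)$ be the largest order of a real square matrix of rank at most $p$, with unit diagonal and off-diagonal entries of modulus at most $b$.

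*Theorem 5:*

a) Let $0\le b<\beta<b'<1$ and $m=4n(p,b')/(b'-\beta)^2$. Then
$$\frac{(\beta-b)^2}p\,n(p,b)\le N_p\le\big\lceil8pm\log(9\sqrt m)\big\rceil,\qquad\mathcal A_p\le1+5\sqrt m .$$

b) Let $\beta$ depend on $p$. Then $N_p$ is bounded by a polynomial in $p$ if and only if $\beta\sqrt p$ is bounded. The same holds for $\mathcal A_p$.

c) For fixed $p\ge2$ and $\beta\to1$,
$$N_p=\Theta\big((1-\beta)^{-(p-1)/2}\big),\qquad\mathcal A_p=\Theta\big((1-\beta)^{-(p+3)/4}\big).$$

*Proof:* a) Factor a matrix of order $n=n(p,b)$ as $[\phi(j)^T\theta_l]$, and take $2n$ states with features $\pm\phi(j)$. Each function $\Phi\theta_l$ has sup norm one and exceeds $b$ in modulus only on the $l$-th pair of states. Every $\mu$ gives mass at most $1/n$ to some pair, so
$$\sigma(x)^2\le(1-x)^2/n\qquad(b\le x<1). \tag{12}$$
The lower bound follows from (7).

For the upper bounds, take any $\Phi$ and put $n=n(p,b')$. For unit $f\in\mathcal L$, let $C_f=\{s:|f(s)|>b'\}$, and let $\tau=\max_\mu\min_f\mu(C_f)$. There are finitely many sets $C_f$. By the minimax theorem, there is a random $f$ such that every fixed state belongs to $C_f$ with probability at most $\tau$.

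Draw $2n$ independent copies $f_j$, and choose signs and states $s_j$ so that $f_j(s_j)=1$. Suppose that $\tau\le1/(4n)$. Then the expected number of pairs $j\ne l$ with $s_j\in C_{f_l}$ is less than $n$. For some outcome, deleting one index from each such pair leaves more than $n$ indices. The remaining matrix $[f_l(s_j)]$ contradicts the definition of $n$. Hence $\sigma^2\ge(b'-\beta)^2\tau\ge1/m$, and Theorem 2 applies.

b) Alon's theorem [21] gives an absolute constant $C$ such that, for $0<b<1/4$,
$$n(p,b)\le\max\big\{b^{-2},\ \exp(Cb^2p\log(1/b))\big\}. \tag{13}$$
If $\beta\le K/\sqrt p$, use a) with $b'=2K/\sqrt p$. Then $m$ is polynomial in $p$, and so are $N_p$ and $\mathcal A_p$.

Suppose that $\beta\sqrt p$ is unbounded, and fix an integer $k\ge3$. For infinitely many $p$, the largest power of two $d\le p$ satisfies $\beta\ge(2k-1)/\sqrt d$. Consider the $d^k$ unit vectors of the dual BCH code,
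$$d^{-1/2}\Big((-1)^{\operatorname{Tr}(a_1x+a_2x^3+\cdots+a_kx^{2k-1})}\Big)_{x\in\mathbb F_d},\qquad a_j\in\mathbb F_d .$$
By the Carlitz–Uchiyama bound [25], their mutual inner products are at most $b=(2k-2)/\sqrt d$ in modulus.

Apply the construction of a) to their Gram matrix, so that (12) holds with $n=d^k$. Theorem 3 gives $N^*>d^{k-2}$. For large $d$ the hypothesis of Theorem 4 holds, and $\mathcal A^*\ge d^{k/2}/(12\sqrt{d+2})$. Since $k$ is arbitrary, neither quantity is polynomially bounded.

c) For fixed $p$, (11) has order $(1-b)^{(p+3)/2}$ as $b\to1$. For fine spherical nets, (7) with $b=2\beta-1$ and (8) give the two lower bounds.

For the upper bounds we use the following theorem of [23]. For $0<\epsilon<1/2$, every convex body $\mathcal K\subset\mathbb R^p$ with centroid at the origin contains a polytope that contains $(1-\epsilon)\mathcal K$ and has at most $e^{O(p)}\epsilon^{-(p-1)/2}$ vertices.

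Take $\mathcal K=\operatorname{conv}\{\pm\phi(s)\}$ and $\epsilon=(1-\beta)/2$. Each vertex is a convex combination of at most $p+1$ nonzero vectors $\pm\phi(s)$. We obtain $N=O((1-\beta)^{-(p-1)/2})$ states such that every unit $f\in\mathcal L$ has $|f|\ge1-\epsilon$ at one of them. Lemma 4 applies to these singletons with $\eta=\epsilon/\sqrt N$. ■

*3) Fourier features.* Let $p$ be even. Let the states be $M$ equally spaced points $x$ on the circle, and let the features be $\cos kx$ and $\sin kx$ for $k=1,3,\dots,p-1$.

*Corollary 2:* Let $N=\lceil\pi/(2\sqrt{1-\beta})\rceil$, and let $M$ be a sufficiently large multiple of $2Np$. Then some design with $N$ agents makes $Q_A$ universal, with
$$\mathcal A(Q_A)\le1+\frac{4\sqrt{Np}}{1-\beta}.$$
If $\beta\log p\ge3$, no design with any number of agents makes $Q_B$ universal.

*Proof:* Put $\mathcal S_i=\{\pi(jN+i-1)/(Np):0\le j<p\}$ for $i=1,\dots,N$. A nonzero $f\in\mathcal L$ is $e^{-\mathrm i(p-1)x}$ times a polynomial of degree less than $p$ in $e^{2\mathrm ix}$. It has fewer than $p$ zeros in $[0,\pi)$, so the feature vectors on each $\mathcal S_i$ are independent.

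Let $x_0$ maximize $|f|$ on the whole circle. By the lemma of M. Riesz [26], $|f(x)|\ge|f(x_0)|\cos((p-1)(x-x_0))$ for $|x-x_0|\le\pi/(2(p-1))$. The function $|f|$ is $\pi$-periodic, and modulo $\pi$ one of the $Np$ chosen points lies within $\pi/(2Np)$ of $x_0$. If $\|f\|_\infty=1$, then at this point
$$|f|\ge\cos\frac\pi{2N}\ge\frac{1+\beta}2 .$$
Lemma 4 applies with $\eta=(1-\beta)/(2\sqrt{Np})$.

For AlgB we use the classical averaging argument. The average of the conjugates of $\bar\Pi$ under the rotations of the grid is the Fourier projection onto $\mathcal L$, whose kernel is $\sin(px)/\sin x$. Its norm is at most $\|\bar\Pi\|_\infty$, and as $M\to\infty$ it tends to
$$\frac1{2\pi}\int_0^{2\pi}\Big|\frac{\sin px}{\sin x}\Big|\,dx\ \ge\ \frac4{\pi^2}\sum_{j=1}^{p/2}\frac1j\ >\ \frac13\log p .$$
Assumption (A3) holds with $\bar x=x+\pi$, so Theorem 1 completes the proof. ■

## IV. Discussion

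The results give a precise form to the expectation, expressed in [1], that local auxiliary variables improve the approximation. Since $\ker Q_A\subset\ker Q_B$, every design that is universal for AlgB is universal for AlgA. Consensus on the auxiliary variables keeps the rank of the loss at $p$, while without it the rank can grow as $Np$. Corollary 2 shows that this matters already for small teams. At $\beta=0.99$, sixteen agents suffice for any number of odd-frequency Fourier features, and AlgB fails for every team once $p\ge22$.

For unfavorable features the benefit is small. One agent handles $\beta<1/\sqrt p$, and by Theorem 5b) polynomially many agents extend this range only by a constant factor. Theorem 5a) identifies the intermediate regime, up to polynomial factors and a shift of $\beta$, with the extremal problem for perturbed identity matrices. Any sharpening of (13) improves the upper bound on $N_p$, and conversely.

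The lower bound (8) is a property of quadratic losses fixed in advance, and does not reflect a lack of information. A minimizer of $\|T^{(\lambda)}v-v\|_\infty$ over $\mathcal L$ satisfies (4) with the constant $(1+\beta)/(1-\beta)$, for all features. For spherical features, in contrast, every target-independent quadratic loss amplifies the approximation error exponentially in $p$ for some target.

The scope of the results should be kept in mind. They concern limit points, and we make no claim about convergence rates or variances. The constructed behavior policies require control over the state distribution and can have large importance ratios. The lower bounds are worst-case statements over the targets. They do not cover agents with different λ-parameters, or behavior policies adapted to the target.

## V. Conclusion

We have studied teams of GTD2(λ) agents with a common λ, whose behavior policies are chosen before the target is known. With consensus on the auxiliary variables, such a team has the limit points of one agent. Without it, $O(p\sigma^{-2}\log(2/\sigma))$ agents ensure a unique limit with approximation factor $O(1/\sigma)$ for every target. For centrally symmetric features, Theorems 3 and 4 show that these orders are nearly optimal. In the worst case over the features, polynomial team size and polynomial accuracy are attainable exactly when the effective discount is $O(1/\sqrt p)$.
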